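# A self-adaptive algorithm for Hölder pseudocontractive operators and the sharp complexity exponent in $L_p$ spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a pseudocontractive self-mapping of a closed convex set in a Banach space. Assume that $\|Tx-Ty\|\le 2\|x-y\|+H\|x-y\|^\nu$ with $0<\nu\le1$, and that $T$ has a fixed point within distance $R$ of the initial guess. We ask how many evaluations of $T$ are needed to reach $\|x-Tx\|\le\varepsilon$, where $0<\varepsilon<R/2$. For $1\le q\le 2$ put $N=R/\varepsilon+(HR^\nu/\varepsilon)^{q/(q-1+\nu)}$. We give a self-adaptive algorithm that uses none of $H,\nu,R,q$ and needs $O(N\log N)$ evaluations in a $q$-uniformly smooth space. The bound with $q=1$ holds in every Banach space, and a two-step version needs $O(N)$ evaluations in Hilbert spaces. Conversely, if $\ell_q$ is finitely representable in the space, every deterministic or randomized method needs $\Omega(N)$ evaluations. This determines the complexity up to a constant in infinite-dimensional Hilbert spaces, and up to one logarithm in infinite-dimensional $L_p$ spaces, $1\le p\le\infty$.

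2020 *Mathematics Subject Classification.* Primary 47J25; Secondary 47H06, 65K15, 68Q17.

*Keywords.* pseudocontractive operator, fixed point, self-adaptive algorithm, Hölder continuity, oracle complexity.

## 1. Introduction

Let $C$ be a nonempty, closed, and convex subset of a real Banach space $X$, and let $T\colon C\to C$ be pseudocontractive. Our subject is the problem of finding $x\in C$ such that

$$\|x-Tx\|\le\varepsilon \tag{1}$$

when the constants that describe $T$ are unknown.

Ishikawa [9] introduced his two-step iteration for Lipschitz pseudocontractions in Hilbert spaces. Zheng, Gogoasa and Yin [27] recently combined it with a line search, within a method for split equilibrium and fixed point problems. One of their two aims was to dispense with the values of the Lipschitz constants. Their convergence theorem assumes Lipschitz continuity and gives no rate. This raises two questions. How fast can any method solve (1), with or without Lipschitz continuity? Can a self-adaptive method reach that speed?

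For nonexpansive operators the optimal number of evaluations has order $1/\varepsilon$ ([5, 17, 20]). The same holds for Lipschitz monotone equations in Hilbert spaces ([7, 26]). For Lipschitz pseudocontractions in Banach spaces, Chidume and Zegeye [4] showed that Bruck's iteration [2] produces approximate fixed points, and Körnlein and Kohlenbach [10] obtained polynomial rates.

For $\nu$-Hölder monotone variational inequalities, Nemirovski's method [13] reaches a gap $\varepsilon$ in $O(\varepsilon^{-2/(1+\nu)})$ steps. It has versions that adapt to $\nu$ ([21]), in the spirit of Nesterov [15]. See [22, 25] for recent work on non-Lipschitz monotone operators. We know of matching lower bounds only for $\nu=0$ and $\nu=1$ ([14, 16]). Moreover, monotone operator theory does not cover pseudocontractions outside Hilbert spaces.

In this paper we answer both questions for Hölder operators, up to at most one logarithm, in the infinite-dimensional spaces below. For fixed $H,R>0$, the optimal number of evaluations is $\varepsilon^{-\alpha+o(1)}$, where $\alpha$ is as follows.

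| Space | Exponent $\alpha$ |
|---|---|
| Hilbert spaces and $L_p$, $2\le p<\infty$ | $2/(1+\nu)$ |
| $L_p$, $1<p\le 2$ | $p/(p-1+\nu)$ |
| $L_1$, $L_\infty$, $c_0$, $C[0,1]$ | $1/\nu$ |

The geometry of the space thus affects the exponent exactly when $\nu<1$. A single algorithm attains every entry of the table. It forms only convex combinations and norms, and needs neither projections nor duality mappings. To our knowledge, the lower bounds for $0<\nu<1$ are new, and so are the corresponding upper bounds outside Hilbert spaces.

Several ingredients are borrowed. We approximate implicit steps by Picard iterations as in [13], regularize repeatedly as in [1, 3], and accept a point by a relative error test as in [19]. Hiding coordinates behind small offsets is a standard device for lower bounds ([8, 14, 23]). The main new ingredient is the hard operator, a modified pass of bubble sort. It is nonexpansive in every $\ell_q$ norm, moves no point by more than one unit, and reveals one coordinate per evaluation.

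## 2. Preliminaries

Let $J$ be the normalized duality mapping of $X$. An operator $S\colon C\to C$ is *pseudocontractive* if for all $x,y\in C$ there is $x^*\in J(x-y)$ with

$$\langle x^*,Gx-Gy\rangle\ge0,\qquad\text{where } G=I-S. \tag{2}$$

Let $1\le q\le2$ and $K\ge1$. We call $X$ *$(q,K)$-smooth* if

$$\|v+h\|^q\le\|v\|^q+\langle\xi,h\rangle+K\|h\|^q \tag{3}$$

for all $v,h\in X$ and every subgradient $\xi$ of $\|\cdot\|^q$ at $v$. Recall that

- every Banach space is $(1,2)$-smooth, by the triangle inequality;
- every Hilbert space is $(2,1)$-smooth;
- for $q>1$, (3) holds for some $K$ exactly when $X$ is $q$-uniformly smooth. This includes $L_p$, $1<p<\infty$, with $q=\min\{p,2\}$ ([24]).

We say that $\ell_q$ is *finitely representable* in $X$ if, for all $D\in\mathbb N$ and $\beta>0$, some subspace of $X$ can be identified with $\mathbb R^D$ so that

$$\|x\|_q\le\|x\|\le(1+\beta)\|x\|_q. \tag{4}$$

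Let $0<\nu\le1$. A function $\omega\colon[0,\infty)\to[0,\infty)$ is a *$\nu$-modulus* if

$$\omega(t)\ge2t,\qquad \sigma\omega(t)\le\omega(\sigma t)\le\sigma^\nu\omega(t)\qquad(t\ge0,\ 0\le\sigma\le1).$$

An operator $T$ *has modulus* $\omega$ if $\|Tx-Ty\|\le\omega(\|x-y\|)$ on $C$. The main example is $\omega(t)=2t+Ht^\nu$, which applies whenever $T$ or $I-T$ is $\nu$-Hölder with constant $H$.

A $\nu$-modulus is nondecreasing. The function $L(t)=\omega(t)/t\ge 2$ is nonincreasing and satisfies

$$L(\sigma t)\le\sigma^{\nu-1}L(t)\qquad(0<\sigma\le1). \tag{5}$$

Given $q$, $\omega$ and $R>0$, define

$$E(N)=\frac RN\,L\big(RN^{-1/q}\big),\qquad \mathsf N(\varepsilon)=\min\{N\in\{1,2,\dots\}:E(N)\le\varepsilon\}.$$

By (5),

$$E(tN)\le t^{-(q-1+\nu)/q}E(N)\le t^{-\nu}E(N)\qquad(t\ge1). \tag{6}$$

For $\omega(t)=2t+Ht^\nu$ and $0<\varepsilon\le R$ we have, with constants depending only on $\nu$,

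$$\mathsf N(\varepsilon)\asymp\frac R\varepsilon+\Big(\frac{HR^\nu}{\varepsilon}\Big)^{q/(q-1+\nu)}. \tag{7}$$

A *method* evaluates the operator at successive points of $C$, called queries. Each query is an arbitrary function of the previous answers and of a random seed. A point offered as output counts as a query.

**Lemma 2.1 ([6]).** *Let $S\colon C\to C$ be continuous and pseudocontractive, and let $G=I-S$. For $u\in C$ and $\lambda>0$ there is a unique $Q_\lambda u\in C$ with $Q_\lambda u+\lambda G(Q_\lambda u)=u$.*

By (2), $\|x-y\|\le\|x-y+\lambda(Gx-Gy)\|$. Therefore, for every $w\in C$,

$$\|w-Q_\lambda u\|\le\|w-u+\lambda Gw\|, \tag{8}$$

and hence

$$\lambda\|G(Q_\lambda u)\|=\|u-Q_\lambda u\|\le2\|u-w\|+\lambda\|Gw\|. \tag{9}$$

**Lemma 2.2 ([12, 18]).** *In Lemma 2.1, suppose that $X$ is uniformly smooth and $S$ has a fixed point. Then $Q_\lambda u$ converges strongly to a fixed point of $S$ as $\lambda\to\infty$.*

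**Lemma 2.3 (Dvoretzky; Krivine, Maurey and Pisier; see [11]).** *If $X$ is infinite-dimensional, then $\ell_2$ and $\ell_{q_X}$ are finitely representable in $X$, where $q_X$ is the supremum of the Rademacher types of $X$.*

## 3. Main results

We first present the algorithm and bound its cost, and then prove the lower bound. The analysis of the algorithm uses the following conditions.

(r1): $X$ is $(q,K)$-smooth, and $T\colon C\to C$ is pseudocontractive and has a $\nu$-modulus $\omega$.

(r2): $T$ has a fixed point within distance $R$ of $x_0\in C$.

(r3): $\{\eta_j\}\subset(0,1/2]$ is nonincreasing, and $m_n=2n$. If $X$ is a Hilbert space and $(q,K)=(2,1)$, the choice $m_n\equiv2$ is also allowed.

The quantities $q,K,\nu,\omega,R$ appear only in the analysis.

**Algorithm 3.1.** *Start from $x_0\in C$ with $j=0$.*

*Step 1. Set $n=1$ and*

$$Sx=\frac{x_0+2^jTx}{1+2^j},\qquad \Lambda_j=\frac{20\cdot2^j}{\eta_j}.$$

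*Step 2 (trial $n$). Set $u_1=x_0$. For $k=1,\dots,n^2$, put*

$$\theta_k=k^32^{-n},\qquad\tau_k=2^{1-k}\Lambda_j\theta_k,\qquad M_k=\lceil2^{n+6}/k^2\rceil,$$

*and obtain $u_{k+1}$ by applying the mapping $\Phi_k$ to $u_k$ a total of $M_k$ times. Here $\Phi_k(x)=y_{m_n}$, where*

$$y_0=x,\qquad y_{i+1}=\frac{x+\theta_ku_k+\tau_kSy_i}{1+\theta_k+\tau_k}. \tag{10}$$

*Step 3. Let $z=u_{n^2+1}$ and $\Delta_j(z)=z-x_0+2^j(z-Tz)$. If*

$$\|\Delta_j(z)\|\le\eta_j\|z-x_0\|, \tag{11}$$

*set $x_{j+1}=z$, increase $j$ by one, and go to Step 1. Otherwise increase $n$ by one and repeat Step 2.*

A failed test halves the stepsizes $\tau_k$, so Step 3 is a backtracking rule. For $m_n=2$, formula (10) is an anchored Ishikawa step.

Let $p_j=Q_{2^j}x_0$ be the point given by Lemma 2.1 for $T$, and let $\rho_j=\|x_0-p_j\|$. The operator $S$ of Step 1 is a pseudocontractive self-mapping of $C$ with modulus $\omega$, and $p_j$ is its fixed point. If $Tx_0=x_0$, the algorithm never leaves $x_0$. We therefore assume $Tx_0\ne x_0$, so that $\rho_j>0$.

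**Proposition 3.2.** *The following hold.*

(p1): *All generated points lie in $C$, and trial $n$ with its test uses at most $110\,m_n2^n$ evaluations.*

(p2): *$\rho_j\le2R$, and $\|z-p_j\|\le\|\Delta_j(z)\|$ for all $z\in C$.*

(p3): *If $z$ satisfies (11), then $\|z-p_j\|\le2\eta_j\rho_j$ and $\|z-Tz\|\le3\rho_j2^{-j}$.*

(p4): *If $\|\Delta_j(z)\|\le\eta_j\rho_j/2$, then $z$ satisfies (11).*

*Proof.* Formula (10) is a convex combination, and $\sum_kM_k\le106\cdot2^n+n^2$. This gives (p1). Statement (p2) follows from (8), and from (9) with $w$ a fixed point.

Under (11), $\|z-x_0\|\le\rho_j+\frac12\|z-x_0\|$, so $\|z-x_0\|\le2\rho_j$. Now (p3) follows from (p2) and from

$$2^j\|z-Tz\|\le\|\Delta_j(z)\|+\|z-x_0\|. \tag{12}$$

In (p4) we have $\|z-p_j\|\le\rho_j/4$. Thus $\|z-x_0\|\ge\rho_j/2$, which gives (11). □

The next lemma shows that the Picard iteration (10) only needs to contract above a scale $d$. Its behavior below that scale costs an error of order $d^q$.

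**Lemma 3.3.** *Let $S\colon C\to C$ be pseudocontractive with modulus $\omega$. Let $x,u\in C$, $0<\theta\le1$, and $\tau,d>0$ with $\tau L(d)\le1/2$. Define $y_i$ by (10) with the data $u,\theta,\tau$, and let $v=Q_{\tau/\theta}u$ be the resolvent point for $S$. If $2^m\theta\ge32K$, then*

$$\|y_m-v\|^q\le\Big(1-\frac\theta8\Big)\|x-v\|^q+2Kd^q. \tag{13}$$

*In a Hilbert space with $(q,K)=(2,1)$, inequality (13) also holds for $m=2$.*

*Proof.* Write $G=I-S$, $\kappa=1+\theta+\tau$, $V_i=\|y_i-v\|^q$ and $d_i=\|y_{i+1}-y_i\|$. Since $L\ge2$, we have $\tau\le1/4$. From $\theta(u-v)=\tau Gv$ we get

$$\kappa(y_{i+1}-y_i)=(x-y_i)-\theta(y_i-v)-\tau(Gy_i-Gv). \tag{14}$$

By (2), there is a subgradient $\xi_i$ of $\|\cdot\|^q$ at $y_i-v$ with $\langle\xi_i,Gy_i-Gv\rangle\ge0$. It satisfies $\langle\xi_i,y_i-v\rangle=qV_i\ge V_i$ and, by convexity,

$$\langle\xi_i,x-y_i\rangle\le V_0-V_i. \tag{15}$$

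So (3) and (14) give $V_{i+1}\le(V_0+\tau V_i)/\kappa+Kd_i^q$. With $W=V_0/(1+\theta)$, this reads

$$V_{i+1}-W\le\frac\tau\kappa(V_i-W)+Kd_i^q. \tag{16}$$

Since $V_0-W=\theta W$ and $(1+\theta/4)W\le(1-\theta/4)V_0$, we obtain

$$V_m\le\Big(1-\frac\theta4\Big)V_0+K\sum_{i=0}^{m-1}\Big(\frac\tau\kappa\Big)^{m-1-i}d_i^q. \tag{17}$$

The monotonicity of $\omega$ and $L$ implies $\tau\omega(t)\le\frac12\max\{t,d\}$ for all $t\ge0$. Let $r=\|x-v\|$. By (14) and (10),

$$d_0\le\frac{(\theta+\tau)r+\tau\omega(r)}\kappa\le\max\{r,d\},\qquad d_{i+1}\le\tau\omega(d_i)\le\tfrac12\max\{d_i,d\}.$$

Hence $d_i\le\max\{2^{-i}r,d\}$ and $d_i^q\le2^{-i}V_0+d^q$. As $\tau/\kappa\le1/4$, the sum in (17) is at most $2^{2-m}V_0+2d^q$. This proves (13) when $2^m\theta\ge32K$.

In a Hilbert space, (15) for $i=1$ improves to the identity $\langle\xi_1,x-y_1\rangle=V_0-V_1-d_0^2$. Carrying the extra term through (16) gives

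$$V_2\le\Big(1-\frac\theta4\Big)V_0+d_1^2-\frac{1-\tau}\kappa d_0^2.$$

Here $(1-\tau)/\kappa\ge1/3$ and $d_1^2\le(d_0^2+d^2)/4$, so (13) holds for $m=2$. □

**Lemma 3.4.** *There are $c_0\in(0,1]$ and $n_0\in\mathbb N$, depending only on $\nu$ and $K$, with the following property. If $\rho\ge\rho_j$, $n\ge n_0$ and*

$$\Lambda_jL\big(\rho2^{-n/q}\big)\le c_02^n, \tag{18}$$

*then the output $z$ of trial $n$ in iteration $j$ satisfies $\|\Delta_j(z)\|\le\eta_j\rho/2$.*

*Proof.* Choose $c_0\in(0,1]$ so that

$$64Kc_0\,k^3(k+1)^22^{-\nu k}\le\tfrac12\qquad\text{for all }k\ge1.$$

Choose $n_0$ so that $2^n\ge\max\{n^6,32K\}$ and $\nu(n^2-n)\ge n+1$ for all $n\ge n_0$.

Write $N=2^n$, $\Lambda=\Lambda_j$ and $G=I-S$, and take resolvents with respect to $S$. Put $v_0=p_j$, $r_0=\rho$ and, for $k\ge1$,

$$\lambda_k=\tau_k/\theta_k=2^{1-k}\Lambda,\qquad v_k=Q_{\lambda_k}u_k,\qquad r_k=\frac{\rho}{2^k(k+1)^2}.$$

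We prove by induction that

$$\|u_{k+1}-v_k\|\le r_k,\qquad\|Gv_k\|\le\frac{2\rho}\Lambda\sum_{l=1}^k\frac1{l^2}\qquad(0\le k\le n^2). \tag{19}$$

The case $k=0$ is clear. Suppose that (19) holds for $k-1$. By (9) with $w=v_{k-1}$,

$$\|Gv_k\|\le\|Gv_{k-1}\|+\frac{2r_{k-1}}{\lambda_k}=\|Gv_{k-1}\|+\frac{2\rho}{\Lambda k^2}.$$

This gives the second inequality in (19). In particular $\|Gv_k\|\le4\rho/\Lambda$, and

$$\|u_k-v_k\|=\lambda_k\|Gv_k\|\le8(k+1)^2r_k.$$

Set $d=r_kN^{-1/q}/(32K)$. By (5) and (18),

$$\tau_kL(d)\le\frac{k^32^{1-k}\Lambda}N\cdot32K(k+1)^22^{k(1-\nu)}L\big(\rho N^{-1/q}\big)\le\frac12.$$

Also $1/N\le\theta_k\le1$ and $2^{2n}\theta_k\ge32K$. We may therefore apply Lemma 3.3 to each of the $M_k$ steps. Since $\theta_kM_k\ge64k$,

$$\|u_{k+1}-v_k\|^q\le e^{-8k}\|u_k-v_k\|^q+\frac{16Kd^q}{\theta_k}\le\Big(64(k+1)^4e^{-8k}+\frac12\Big)r_k^q\le r_k^q.$$

This completes the induction.

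Now take $k=n^2$. Then $r_k\le2^{n-n^2}\rho N^{-1/q}$, and (18) gives $\omega(\rho N^{-1/q})\le N\rho/\Lambda$. Hence

$$\omega(r_k)\le2^{-\nu(n^2-n)}\frac{N\rho}\Lambda\le\frac\rho{2\Lambda}.$$

Consequently $\|Gz\|\le\|Gv_k\|+r_k+\omega(r_k)\le5\rho/\Lambda$. Since $\Delta_j(z)=(1+2^j)Gz$, the claim follows from the definition of $\Lambda_j$. □

**Theorem 3.5.** *Assume* (r1)–(r3)*. Then every iteration of Algorithm 3.1 ends after finitely many trials, and the following hold.*

(i) *Let $0<\varepsilon\le R$ and $\eta=\eta_{\lceil\log_2(8R/\varepsilon)\rceil}$. The algorithm queries a point satisfying (1) within*

$$c_1\,\mathsf N(\eta\varepsilon)\log\big(2\mathsf N(\eta\varepsilon)\big)$$

*evaluations, where $c_1$ depends only on $\nu$ and $K$. In a Hilbert space with $m_n\equiv2$, the logarithm can be omitted. If $\eta_j\equiv1/2$, both bounds hold with $\mathsf N(\varepsilon)$ in place of $\mathsf N(\eta\varepsilon)$.*

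(ii) *If $q>1$ and $\eta_j\to0$, however slowly, then $\{x_j\}$ converges strongly to a fixed point of $T$.*

*Proof.* By (5), condition (18) with $\rho=\rho_j$ holds for all large $n$. So each iteration ends, by Lemma 3.4 and (p4).

**Proof of (i).** Let $j_*$ be the least $j\ge0$ with $\rho_j\le2^j\varepsilon/4$. By (p2), $j_*\le\lceil\log_2(8R/\varepsilon)\rceil$. Put

$$\bar\rho=2^{j_*}\varepsilon/4,\qquad\bar\Lambda=20\cdot2^{j_*}/\eta.$$

Then $\rho_{j_*}\le\bar\rho\le4R$. Indeed, either $j_*=0$, or $\bar\rho<2\rho_{j_*-1}$.

Let $N=2^n$ be the least power of two with $n\ge n_0$ and $E(N)\le c_0\eta\varepsilon/320$. By (6), $N=O(\mathsf N(\eta\varepsilon))$. Since $\omega(4t)\le4\omega(t)$,

$$\frac{\bar\Lambda}NL\big(\bar\rho N^{-1/q}\big)=\frac{80}{\eta\varepsilon}N^{1/q-1}\omega\big(\bar\rho N^{-1/q}\big)\le\frac{320E(N)}{\eta\varepsilon}\le c_0. \tag{20}$$

In particular $2^{j_*}\le N$.

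Let $j<j_*$, and put $\sigma=2^{j-j_*}$ and $n(j)=\max\{n_0,\lceil n-\nu(j_*-j)\rceil\}\le n$. We have $\rho_j>\sigma\bar\rho$ and $\Lambda_j\le\sigma\bar\Lambda$. By (5) and (20),

$$\Lambda_jL\big(\rho_j2^{-n(j)/q}\big)\le\sigma\bar\Lambda L\big(\sigma\bar\rho N^{-1/q}\big)\le\sigma^\nu c_0N\le c_02^{n(j)}.$$

So iteration $j$ ends no later than trial $n(j)$.

Now consider iteration $j_*$. If it ends before trial $n$, then (p3) gives a point with residual at most $3\varepsilon/4$. Otherwise trial $n$ is performed. By (20), Lemma 3.4 applies with $\rho=\bar\rho$ and gives $\|\Delta_{j_*}(z)\|\le\bar\rho/4$. Then (p2) gives $\|z-x_0\|\le5\bar\rho/4$, and (12) yields $\|z-Tz\|\le3\varepsilon/8$.

By (p1), the number of evaluations up to this moment is at most

$$220\,m_n\Big(N+\sum_{j<j_*}2^{n(j)}\Big)\le220\,m_n\Big(N+j_*2^{n_0}+2N\sum_{i\ge1}2^{-\nu i}\Big)=O(m_nN).$$

This proves both bounds. Finally, $\mathsf N(\varepsilon/2)=O(\mathsf N(\varepsilon))$ by (6).

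**Proof of (ii).** By (p2) and (p3), $\|x_{j+1}-p_j\|\le4\eta_jR\to0$. Apply Lemma 2.2. □

We turn to the lower bound. For $s\in\mathbb R^n$ define

$$a_0=\min\{1,\,1+\min_ks_k\},\qquad a_k=\min\{a_{k-1},s_k\},\qquad g_k(s)=a_{k-1}-a_k, \tag{21}$$

and let $g=(g_1,\dots,g_n)$. Then $s_k+g_k(s)=\max\{a_{k-1},s_k\}$. Thus $I+g$ carries the value $a_0$ from left to right, and swaps the carried value with each smaller entry that it meets.

**Lemma 3.6.** *The mapping $g$ has the following properties.*

(a1): *$g_k(s)\ge0$, and $g_k(s)>0$ implies $s_k<1$.*

(a2): *$\|g(s)\|_1=\min\{1,(1-\min_ks_k)^+\}$.*

(a3): *If $s_l\ge s_k$ for all $l>k$, then $g(s)=(g(s_1,\dots,s_k),0,\dots,0)$, where the right side uses (21) in dimension $k$.*

(a4): *$I+g$ is nonexpansive in every $\ell_q$ norm.*

*Proof.* Property (a1) holds because $1\ge a_0\ge a_1\ge\cdots$. The sum of the $g_k$ is $a_0-a_n$, and $a_n=\min\{1,\min_ks_k\}$. This gives (a2). In (a3), deleting the entries after $s_k$ does not change $a_0$, and $a_l=a_k$ for $l>k$.

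For (a4), remove from $\mathbb R^n$ the hyperplanes $s_k=0$, $s_k=1$, $s_k=s_l$ and $s_k=s_l+1$, where $k\ne l$. On each remaining cell, the set $\{k_1<\dots<k_r\}$ of indices with $s_k<a_{k-1}$ is constant. The mapping $I+g$ fixes all other coordinates. If $r\ge1$, then $s_{k_r}=\min_ks_k$, and $(s_{k_1},\dots,s_{k_r})$ is replaced by

$$(a_0,s_{k_1},\dots,s_{k_{r-1}}).$$

Throughout the cell, either $a_0=1$ or $a_0=1+s_{k_r}$. So $I+g$ is affine there. Its linear part is a matrix of zeros and ones with at most one nonzero entry in each row and each column, and hence has norm at most one in every $\ell_q$.

A segment whose endpoints avoid the hyperplanes meets them in finitely many points. Summing over its pieces and using the continuity of $g$ proves (a4). □

Fix $n\ge1$ and put $\delta=1/(4n)$. For a list $\pi=(i_1,\dots,i_n)$ of distinct indices in $\{1,\dots,D\}$ and $x\in\mathbb R^D$, define

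$$s_k(x)=x_{i_k}+k\delta,\qquad g^\pi(x)=\sum_{k=1}^ng_k(s(x))\,e_{i_k},$$

where the $e_i$ are the coordinate vectors. By Lemma 3.6, $I+g^\pi$ is nonexpansive in every $\ell_q$ norm, and

$$\|g^\pi(x)\|_1\le1,\qquad\|g^\pi(x)-g^\pi(y)\|_q\le2\min\{\|x-y\|_q,1\}. \tag{22}$$

**Lemma 3.7.** *Let $D\ge n+16n^2\delta^{-4}$. Consider a method that evaluates $g^\pi$ at points $x^1,\dots,x^n$ of Euclidean norm at most $1/\delta$. There is a list $\pi$ such that, with probability at least $3/4$,*

$$|x^k_{i_k}|\le\delta/2\qquad(k=1,\dots,n). \tag{23}$$

*Proof.* Fix the random seed and choose $\pi$ uniformly at random. Consider a simulated run in which the $k$-th query is answered using only the list $(i_1,\dots,i_k)$, with the same $\delta$. If the method is undefined on some history, let it query $0$. In this run $x^k$ depends only on $i_1,\dots,i_{k-1}$.

At most $4\delta^{-4}$ coordinates of $x^k$ exceed $\delta/2$ in absolute value. Given $i_1,\dots,i_{k-1}$, each $i_l$ with $l\ge k$ is uniform on the unused indices. Hence, with probability at least $1-4n^2\delta^{-4}/(D-n)\ge3/4$,

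$$|x^k_{i_l}|\le\delta/2\qquad\text{for all }1\le k\le l\le n.$$

On this event $s_l(x^k)\ge s_k(x^k)$ for $l>k$. By (a3), every simulated answer is then the true answer, so the two runs coincide and (23) holds. Averaging over the seed gives a single list $\pi$ with the required property. □

**Theorem 3.8.** *Let $1\le q\le2$, and suppose that $\ell_q$ is finitely representable in $X$. Let $\omega$ be a $\nu$-modulus, $R>0$ and $n\ge1$. There is a compact convex set $C\ni0$, contained in the ball of radius $3R+\omega(Rn^{-1/q})$ about $0$, with the following property.*

*For every method there is a pseudocontractive $T\colon C\to C$, with modulus $\omega$ and a fixed point of norm at most $R$, such that with probability at least $3/4$ all of the first $n$ queries satisfy*

$$\|x-Tx\|\ge\min\Big\{\frac{E(n)}{48},\frac R2\Big\}.$$

*Proof.* Take $\delta$ and $D$ as in Lemma 3.7, and put

$$b=\min\Big\{\frac{L(Rn^{-1/q})}6,\,4n\Big\},\qquad\beta=\frac{b\delta}{1+b},\qquad h=\frac R{2n^{1/q}}.$$

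Note that $0<b\delta\le1$ and $\beta\le1/4$. Identify $\mathbb R^D$ with a subspace of $X$ satisfying (4). Let $P$ truncate each coordinate to $[-1,1]$, and define

$$C_0=\{x:\|x\|_1\le4n,\ \|x\|_q\le(4n)^{1/q}+b\},\qquad T_0=(1-b\delta)P+bg^\pi.$$

We take $C=hC_0$ and $Tx=hT_0(x/h)$. The set $C$ does not depend on $\pi$. Since $b\le L(h)/6$, its points have norm at most $\frac54(2R+bh)\le3R+\omega(h)$.

**Step 1. $T$ is a pseudocontractive self-mapping of $C$.**

Let $x\in C_0$. By (22), $\|T_0x\|_1\le(1-b\delta)4n+b=4n$. Moreover, $\|Px\|_q^q\le\|x\|_1\le4n$, so $\|T_0x\|_q\le(4n)^{1/q}+b$. Thus $T_0x\in C_0$.

Both $P$ and $I+g^\pi$ are $(1+\beta)$-Lipschitz in the norm of $X$. So for $x^*\in J(x-y)$,

$$\langle x^*,T_0x-T_0y\rangle\le\big[(1-b\delta)(1+\beta)+b\beta\big]\|x-y\|^2\le\|x-y\|^2.$$

**Step 2. $T$ has modulus $\omega$.**

Let $t=\|x-y\|$. By (22) and $(1-b\delta)(1+\beta)\le1$,

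$$\|Tx-Ty\|\le t+3b\min\{t,h\}\le t+\tfrac12L(h)\min\{t,h\}.$$

Both $2t$ and $L(h)\min\{t,h\}$ are at most $\omega(t)$, which proves the claim.

**Step 3. $T$ has a fixed point of norm at most $R$.**

By Brouwer's theorem, $T_0$ has a fixed point $p\in C_0$. If $i$ is not in $\pi$, then $p_i=(1-b\delta)(Pp)_i$, so $p_i=0$. Now let $i$ be in $\pi$. If $p_i>1$, then (a1) gives $(T_0p)_i=1-b\delta<p_i$. If $p_i<0$, then $(T_0p)_i\ge(1-b\delta)p_i>p_i$. Hence $0\le p_i\le1$, and $\|hp\|\le(1+\beta)hn^{1/q}\le R$.

**Step 4. The queries have large residuals.**

A value of $T$ is determined by the corresponding value of $g^\pi$, and $\|x\|_2\le1/\delta$ on $C_0$. So Lemma 3.7 applies to the queries divided by $h$. Choose $\pi$ accordingly, assume (23), and let $x=x^k$.

Then $s_k(x)\le\delta/2+n\delta\le1/2$, so $\|g^\pi(x)\|_1\ge1/2$ by (a2). The support $Z$ of $g^\pi(x)$ has at most $n$ elements. For $i\in Z$, (a1) gives $x_i<1$. Thus $x_i\le(Px)_i\le1$, and

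$$(T_0x-x)_i\ge b\big(g^\pi(x)_i-\delta\big).$$

The sum of the right sides over $Z$ is at least $b(1/2-n\delta)=b/4$. By Hölder's inequality and (4), $\|T_0x-x\|\ge\frac b4n^{1/q-1}$. The residual of $T$ at $hx$ is therefore at least

$$\frac{bR}{8n}=\min\Big\{\frac{E(n)}{48},\frac R2\Big\}.\qquad\square$$

For fixed $R$ and $\omega(t)=2t+Ht^\nu$, the set $C$ has diameter at most $8R$ when $n$ is large. The hard operators are then $\nu$-Hölder in the usual sense, with constant $H+2(8R)^{1-\nu}$.

To combine the two theorems, fix $X$, $\omega$ and $R$. Let $\operatorname{Comp}(\varepsilon)$ be the least $n$ with the following property. For every $C$ and $x_0\in C$ there is a method which, for each pseudocontractive $T\colon C\to C$ with modulus $\omega$ satisfying (r2), finds a solution of (1) within $n$ queries with probability at least $1/2$. This method may depend on $X,C,\omega,R$ and $\varepsilon$.

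**Corollary 3.9.** *Let $X$ be $(q,K)$-smooth, and suppose that $\ell_q$ is finitely representable in $X$. For every $\nu$-modulus $\omega$ and $0<\varepsilon<R/2$,*

$$c\,\mathsf N(\varepsilon)\le\operatorname{Comp}(\varepsilon)\le c'\,\mathsf N(\varepsilon)\log\big(2\mathsf N(\varepsilon)\big),$$

*where $c,c'>0$ depend only on $\nu$ and $K$. This applies to the following infinite-dimensional spaces:*

(i) *$L_p(\mu)$ for $1\le p<\infty$, with $q=\min\{p,2\}$;*

(ii) *$L_\infty(\mu)$, $c_0$, $C[0,1]$, and every space with $q_X=1$, with $q=1$;*

(iii) *Hilbert spaces, with $q=2$, and here $\operatorname{Comp}(\varepsilon)\asymp\mathsf N(\varepsilon)$.*

*Proof.* The upper bounds are Theorem 3.5 with $\eta_j\equiv1/2$. If $1\le n<\mathsf N(48\varepsilon)$, then $E(n)>48\varepsilon$, and Theorem 3.8 shows that $n$ queries do not suffice. So $\operatorname{Comp}(\varepsilon)\ge\mathsf N(48\varepsilon)$. By (6), $\mathsf N(\varepsilon)\le\lceil48^{1/\nu}\rceil\mathsf N(48\varepsilon)$.

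Smoothness of the listed spaces was recalled in Section 2. An infinite-dimensional $L_p(\mu)$ contains $\ell_p^D$ isometrically for every $D$. The three concrete spaces in (ii) contain $\ell_\infty^{2^D}$, and hence $\ell_1^D$, isometrically. The remaining cases follow from Lemma 2.3. □

Together with (7), this proves the table in Section 1. The same construction shows that the rate of [13, 21] for Hölder monotone variational inequalities is optimal in high dimension.

**Corollary 3.10.** *Let $H,R>0$, $0<\nu\le1$ and $n\ge1$. Let $C$ be the Euclidean ball of radius $R$ about $0$ in $\mathbb R^D$, with $D$ as in Lemma 3.7. For every method there is a monotone $F\colon C\to\mathbb R^D$ with $\|Fx-Fy\|_2\le H\|x-y\|_2^\nu$ such that, with probability at least $3/4$, all of the first $n$ queries satisfy*

$$\max_{y\in C}\langle Fy,x-y\rangle\ge\frac3{64}HR^{1+\nu}n^{-(1+\nu)/2}.$$

*Proof.* Put $h=R/\sqrt n$ and $Fx=-\frac12Hh^\nu g^\pi(x/h)$. This operator is monotone because $I+g^\pi$ is nonexpansive. It has the stated Hölder constant by (22). The queries divided by $h$ have norm at most $\sqrt n\le1/\delta$, so we may choose $\pi$ by Lemma 3.7.

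Assume (23) and let $x=x^k$. Define $y_i=\min\{1,x_i^++1/4\}$ for $i$ in $\pi$, and $y_i=0$ otherwise. Then $hy\in C$. Since $s_k(y)\le5/8$, (a2) gives $\|g^\pi(y)\|_1\ge3/8$. On the support of $g^\pi(y)$ we have $y_i<1$ by (a1), so $y_i-x_i\ge1/4$. Therefore

$$\langle F(hy),hx-hy\rangle=\tfrac12Hh^{1+\nu}\langle g^\pi(y),y-x\rangle\ge\tfrac3{64}Hh^{1+\nu}.\qquad\square$$

Finally, we return to the split fixed point problem of [27], for operators defined on the whole spaces. Neither Lipschitz continuity nor the value of $\|A\|$ is needed.

**Corollary 3.11.** *Let $H_1,H_2$ be Hilbert spaces and $A\colon H_1\to H_2$ a bounded linear operator. Let $\varphi\colon H_1\to H_1$ and $\psi\colon H_2\to H_2$ be pseudocontractive with a $\nu$-modulus $\omega$. Suppose that $\Gamma=\{x:\varphi x=x,\ \psi(Ax)=Ax\}\ne\emptyset$. Apply Algorithm 3.1 in $H_1\times H_2$, under* (r3) *and with $\eta_j\to0$, to*

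$$T(x,y)=\big(\varphi x-A^*(Ax-y),\ \psi y+Ax-y\big).$$

*Then the iterates converge strongly to $(\bar x,A\bar x)$ for some $\bar x\in\Gamma$.*

*Proof.* The operator $I-T$ is the sum of $(I-\varphi,I-\psi)$ and the gradient of $\frac12\|Ax-y\|^2$. So $T$ is pseudocontractive, and it has the $\nu$-modulus $2\omega(t)+(1+\|A\|^2)t$.

For $w\in\Gamma$, the pair $(w,Aw)$ is a fixed point of $T$. If $(x,y)$ is any fixed point, pairing $(I-T)(x,y)=0$ with $(x-w,y-Aw)$ gives $\|Ax-y\|^2\le0$. Hence $y=Ax$ and $x\in\Gamma$. Now apply Theorem 3.5(ii). □

## 4. Conclusions

For pseudocontractions with a $\nu$-modulus, in the spaces of Corollary 3.9, the best residual after $N$ evaluations is governed by the Lipschitz constant at the single scale $RN^{-1/q}$. Algorithm 3.1 adapts to that scale without knowing the modulus, the distance to a solution, or the smoothness of the norm. Compared with methods that know all of these, it loses at most a constant factor in Hilbert spaces and one logarithm in the other spaces.

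We have not decided whether that logarithm is necessary. Our exponents also need not match in spaces whose norm is less smooth than their type would allow. Corollary 3.11 asserts convergence only, and the pseudomonotone equilibrium constraints of [27] are not treated here.
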